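# Descent Across Kinks: Local Taylor Optimality and Convergence in Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The training loss of a rectifier network is not smooth, convex or even weakly convex. Balduzzi, McWilliams and Butler-Yeoman showed that its running average nevertheless comes within $O(1/\sqrt N)$ of the *Taylor optimum*, a benchmark assembled from the whole training path. This paper makes their guarantee local. For unmodified stochastic gradient descent (SGD), the comparator may be adjusted about $\sqrt N$ times, and a typical iterate is within $\tilde O(1/\sqrt N)$ of the regularized optimum of a Taylor loss expanded *at that iterate*. SGD also reaches $(r,\varepsilon)$-stationarity in $\tilde O(r^{-1}\varepsilon^{-3})$ rounds. The constants depend on the network, but the exponents do not. The previously known rate for the unmodified method was limited to full gradients, with an exponent that deteriorates with dimension. The main tool is a descent inequality that survives arbitrarily many changes of activation configuration. The second half of the paper uses it to show that bounded weights converge almost surely under step sizes $n^{-a}$, for $2/3<a\le1$.

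## 1. Introduction

Rectifier networks are trained by following gradients that jump whenever a neuron switches on or off. Balduzzi et al. (2017) obtained a guarantee in this setting by linearizing the network, but not the loss, on every round. The resulting *Taylor losses* are convex, so regret bounds apply to them.

Their argument treats the landscape as an adversary. It therefore cannot show that the loss decreases, that the weights settle, or that any particular iterate is good: an adversary can keep gradient descent moving forever. However, ***the gradients of a rectifier net all come from one continuous function***. This paper shows that continuity is enough to recover the rates of smooth stochastic optimization.

The main result, Theorem 2, contains the earlier bound for SGD as a special case. It adds moving comparators, a guarantee at individual iterates, and a stationarity rate. Behind it is Theorem 3, which says that over a short stretch of training any movement of the weights is paid for by a drop in the loss. The error is about the size of *one step*, however many kinks are crossed. Theorem 4 deduces that the weights converge. No assumption is made on width, initialization, or the angles at which kinks meet.

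### 1.1. Comparison with related work

Linearization gives global guarantees for sufficiently wide networks (Cao & Gu, 2019; Ji & Telgarsky, 2020). At arbitrary width, Davis et al. (2020) and Bolte & Pauwels (2021) prove that limit points of SGD are critical, without a rate. Davis & Drusvyatskiy (2019) prove a $1/\sqrt N$ rate for weakly convex losses, a class that excludes $(1-\max(0,w))^2$.

The closest result is by Chzhen & Schechtman (2026). For the *deterministic* subgradient method on semialgebraic functions, they bound an averaged squared stratified gradient by $O(N^{-2/(3R+8)})$. The rank $R$ of the stratification can be as large as the number of weights. We treat piecewise smooth functions, allow sampling, and obtain exponents free of $R$. Both function classes contain rectifier nets, and neither contains the other. The certificates also differ: Section A6 converts ours into theirs and improves their $\varepsilon^{-(3R+8)}$ rounds to $\varepsilon^{-(R+4)}$.

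Specially designed randomized algorithms reach Goldstein stationarity in $O(r^{-1}\varepsilon^{-3})$ rounds with dimension-free constants (Zhang et al., 2020; Cutkosky et al., 2023). This is optimal over Lipschitz functions (Cutkosky et al., 2023; Kornowski, 2026). We obtain the same exponents for SGD itself. The link between moving comparators and stationarity is due to Cutkosky et al.

Lai & Song (2025) prove convergence of bounded deterministic subgradient sequences for step sizes of order $1/n$. Kong (2026) shows that minibatch iterates can fail to converge when the steps decay too slowly.

Our geometric tool, Lemma 1, comes from the work of Kirchheim, Kopecká & Müller (2009; 2011) on products of projections, and Lemma 3 adapts their use of it. The main new step is Proposition 1.

## 2. Local Convergence of Neural Networks

### 2.1. What does the Taylor optimum leave open?

Consider a network with weights $W\in\mathbb R^p$ and training samples $(x^d,y^d)_{d=1}^D$. An **activation configuration** $A$ records the state of every rectifier and pooling unit on every sample. There are finitely many configurations, say $m$. Clamping $A$ turns the output on sample $d$ into a function $f_{A,d}(W)$ defined on all of $\mathbb R^p$. Let $A(W)$ be the configuration used by the forward pass, with any measurable tie-breaking rule.

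We assume the following throughout:

- The output $f_{A(W),d}(W)$ is continuous in $W$.
- The maps $f_{A,d}$ and $\ell(\cdot,y)$ have locally Lipschitz derivatives.
- The loss $\ell(\cdot,y)$ is convex.

For convnets built from rectifiers and max-pooling, each $f_{A,d}$ is a polynomial. A "sample" may stand for a minibatch together with a dropout mask. Full-batch training is the case $D=1$.

Write
$$F_{A,d}(W)=\ell(f_{A,d}(W),y^d),\qquad F_A=\frac1D\sum_dF_{A,d},\qquad F(W)=F_{A(W)}(W),$$
so that $F$ is the training loss. SGD draws $d_n$ independently and uniformly, and sets
$$W^{n+1}=W^n-\eta_ng_n,\qquad g_n=\nabla F_{A_n,d_n}(W^n),\qquad A_n=A(W^n).$$
It incurs the loss $\ell^n=F_{A_n,d_n}(W^n)$. The **Taylor loss** is the convex function
$$\mathfrak T_{A,d,W}(V)=\ell\big(f_{A,d}(W)+\mathrm Df_{A,d}(W)(V-W),\,y^d\big).$$
It shares its value and gradient at $W$ with $F_{A,d}$. Put $\mathfrak T^n=\mathfrak T_{A_n,d_n,W^n}$.

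Fix a compact convex set $\mathcal H$. Choose $G,\beta\ge1$ so that every $\nabla F_{A,d}$ is bounded by $G$ and $\beta$-Lipschitz on $\mathcal H$.

**Theorem 1** (Balduzzi et al., 2017, Theorem 2, for SGD)**.** *If $\eta_n=1/\sqrt N$ and the weights stay in $\mathcal H$, then*
$$\frac1N\sum_{n=1}^N\ell^n\le\min_{V\in\mathcal H}\frac1N\sum_{n=1}^N\mathfrak T^n(V)+O\Big(\frac1{\sqrt N}\Big).$$
*The same holds for the Taylor losses of a single layer or neuron.*

Here one comparator has to serve for linearizations taken at $N$ different points, which may be far apart.

### 2.2. The Taylor gap

A local benchmark should expand the network at a single point. Near a kink it has to mix configurations, since neither branch of $|w|$ is minimized at zero. For a probability vector $\lambda$ on configurations, let
$$F_\lambda=\sum_A\lambda_AF_A,\qquad \mathfrak T_{\lambda,W}=\frac1D\sum_{A,d}\lambda_A\mathfrak T_{A,d,W}.$$

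**Definition 1.** *The **Taylor gap** $\mathrm{gap}(W)$ is the infimum of the $\varepsilon>0$ for which some $\lambda$, supported on $\{A(W'):\|W'-W\|^2\le\varepsilon\}$, satisfies*
$$|F_\lambda(W)-F(W)|\le\varepsilon,\qquad\|\nabla F_\lambda(W)\|^2\le\varepsilon .$$
*The point $W$ is **$(r,\varepsilon)$-stationary** if some convex combination of the vectors $\nabla F_{A(W')}(W')$, with $\|W'-W\|\le r$, has norm at most $\varepsilon$.*

For such $\lambda$ and $\varepsilon$, convexity gives $\mathfrak T_{\lambda,W}(V)\ge F(W)-\varepsilon-\sqrt\varepsilon\|V-W\|$. Hence
$$F(W)\le\underbrace{\min_V\big\{\mathfrak T_{\lambda,W}(V)+\|V-W\|^2\big\}}_{\text{local Taylor optimum}}+\tfrac54\varepsilon. \tag{1}$$
For a smooth network, the gap is $\|\nabla F(W)\|^2$. The second notion is Goldstein's, with the gradients computed by backprop in place of Clarke subgradients. These agree away from ties.

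### 2.3. The main guarantee

Below, $C$ denotes constants depending only on $p,m,G,\beta$ and the diameter of $\mathcal H$.

**Theorem 2** (convergence to local Taylor optima)**.** *There are constants $T_0\in(0,1]$ and $C$ with the following property. Run SGD for $N$ rounds with a constant step size $\eta\in[1/N,\,T_0/2]$. Let $\delta\in(0,1)$ and $L=\log^3(3N/\delta)$, and put*
$$\rho=\frac1{\eta N}+\eta L .$$
*With probability at least $1-\delta$, either one of $W^1,\dots,W^{N+1}$ lies outside $\mathcal H$, or all of the following hold.*

- **Moving guarantee:** *Split the rounds into any blocks of at least $1/\eta$ consecutive rounds, and let $U^1,\dots,U^N\in\mathbb R^p$ be constant on each block. For every $V$ and every orthogonal projection $P$, the comparators $V^n=W^n+P(V-W^n)+U^n$ satisfy*
$$\frac1N\sum_n\ell^n\le\frac1N\sum_n\mathfrak T^n(V^n)+\underbrace{\frac{\|V-W^1\|^2}{2\eta N}+\frac{\eta G^2}2}_{\text{usual regret}}+\underbrace{\Big(\frac{C\rho}N\sum_n\|U^n\|^2\Big)^{1/2}}_{\text{price of moving}}. \tag{2}$$

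- **Pointwise guarantee:**
$$\frac1N\sum_n\mathrm{gap}(W^n)\le C\rho. \tag{3}$$

- **Stationarity guarantee:** *Let $0<\varepsilon\le1$ and $0<r\le T_0\varepsilon$. If $N\ge CL/(r\varepsilon^3)$ and $\eta=\sqrt{r/(\varepsilon NL)}$, then at least half of $W^1,\dots,W^N$ are $(r,\varepsilon)$-stationary.*

*For full-batch training, the statements hold deterministically with $L=1$.*

See Section A3 for the proof.

**Consequences of the theorem.** Setting $U^n=0$ in (2) recovers Theorem 1, with $P$ projecting onto the weights of the network, a layer or a neuron. The last term of (2) is at most $\frac1N\sum\|U^n\|^2+C\rho/4$. So when $\eta=1/\sqrt N$, the comparator can be re-optimized on each of about $\sqrt N$ blocks, under a quadratic penalty, and the error is still $\tilde O(1/\sqrt N)$.

No regret analysis for general convex losses can give this. Take the losses $w$ and $-w$ on alternate blocks of $1/\eta$ rounds. The weights stay bounded, yet $P=0$ and $U^n=\mp1$ gain one unit on every round.

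With $\eta=1/\sqrt{NL}$, the average gap is $O(\sqrt{L/N})$. By (1), this bounds the *full training loss* of a typical iterate by the optimum of a convex problem posed at that iterate.

**Observation 1** (the exponent in (3) is sharp)**.** *There is a rectifier net with one weight such that, for every $\eta\in[1/N,1]$, full-batch descent from some $w^1\in[1,2]$ has average gap at least $1/\sqrt{32N}$.*

**Observation 2** (boundedness can be dropped)**.** *Suppose $\{F\le F(W^1)+1\}$ is bounded, and let $\mathcal H$ contain its $1$-neighborhood. There is $c>0$ such that, if $N\ge L$ and $\eta=c/\sqrt{NL}$, the weights stay in $\mathcal H$ with probability at least $1-\delta$.*

This covers nonnegative losses with weight decay, which fit the setting once $W$ is appended to the network's output.

## 3. Descent and Exploration in Rectifier Networks

A single step across a kink can raise the loss by order $\eta$. Summed over $1/\eta$ steps, such errors would swamp all progress. This section shows that they do not accumulate.

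### 3.1. Changing configuration is almost free

A **window** is an interval of integers $J=[s,t]$ with $s<t$. Sums over $J$ run over $s\le k<t$. Write $\tau_{kl}=\sum_{k\le n<l}\eta_n$ and $\tau(J)=\tau_{st}$. Let $R(J)$ be the diameter of $\{W^s,\dots,W^t\}$.

The sampling noise is $\xi_n=g_n-\nabla F_{A_n}(W^n)$, which we set to zero if $W^n\notin\mathcal H$.

**Definition 2.** *The **noise level** $\|\xi\|_I$ on a window $I$ is the least $\nu$ such that*
$$\Big|\sum_J\eta_k\langle Y_k,\xi_k\rangle\Big|\le\nu\Big(\|Y_s\|\sqrt{\tau(J)}+\sqrt\Lambda\,\tau(J)\Big)$$
*for every window $J=[s,t]\subset I$, every $\Lambda\ge0$, and all vectors $Y_s,\dots,Y_t$ with $\|Y_k-Y_l\|^2\le\Lambda\tau_{kl}$ for $k<l$.*

This is a seminorm in $\xi$. For SGD its square is $O(\eta L)$ with high probability; see Section A1.

**Theorem 3** (descent across kinks)**.** *There are constants $T_0\in(0,1]$, $B$ and $C_1$, depending only on $p,m,\beta$, with the following property. Suppose the weights lie in $\mathcal H$ on $J=[s,t]$ and $\tau(J)\le T_0$. Let $h\ge\max\{G^2\max_{s\le k<t}\eta_k,\ \|\xi\|_J^2\}$, and set*
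$$e(J)=F(W^s)-F(W^t)+C_1h.$$
*Then, for all $k<l$ in $J$,*
$$h\le e(J),\qquad|F(W^k)-F(W^l)|\le2e(J),\qquad\|W^k-W^l\|^2\le2B\,e(J)\,\tau_{kl}. \tag{4}$$
*In particular,*
$$F(W^t)\le F(W^s)-\frac{R(J)^2}{2B\,\tau(J)}+C_1h .$$

The proof is in Section A2. It uses neither convexity nor algebraic structure.

### 3.2. The weights settle

SGD may keep changing configuration forever. The weights converge nonetheless, and in the limit the Taylor bound becomes an equality.

**Theorem 4** (the limit is a Taylor optimum)**.** *Suppose the $F_A$ are real analytic, as for rectifier convnets with squared or cross-entropy loss. Let $c_1n^{-a}\le\eta_n\le c_2n^{-a}$ be deterministic, with $c_1,c_2>0$ and $2/3<a\le1$. Almost surely, if the weights are bounded, then they converge to a point $W^\infty$. Moreover, some $\lambda$, supported on configurations that occur arbitrarily close to $W^\infty$, satisfies*
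$$F(W^\infty)=\mathfrak T_{\lambda,W^\infty}(W^\infty)=\min_{V\in\mathbb R^p}\mathfrak T_{\lambda,W^\infty}(V).$$

See Section A4 for the proof. The threshold $2/3$ also arises for smooth losses (Dereich & Kassing, 2021).

## 4. Discussion

Up to logarithms, kinks do not change the exponent at which SGD converges. They do affect the constant. Ours grows extremely quickly with the numbers of weights and configurations, so the bounds are not numerical predictions for practical networks. For deterministic methods on general Lipschitz functions, some dependence on dimension is unavoidable (Jordan et al., 2023). The guarantees are local, and they concern SGD only, whereas the original regret bound applies to any no-regret optimizer.

Several questions remain:

1. Can the constant be made polynomial for realistic architectures?
2. Does Theorem 3 extend to adaptive optimizers?
3. Does Theorem 4 hold for all $a>1/2$?

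# APPENDIX

## A1. Background on extensions and noise

We use three classical results.

**Whitney extension** (Glaeser, 1958). Let $E\subset\mathbb R^n$ be closed. Suppose $\omega:E\to\mathbb R^n$ is $\mu$-Lipschitz and $|\langle\omega(x),y-x\rangle|\le\mu\|y-x\|^2$ for $x,y\in E$. Then some $\Psi\in C^1(\mathbb R^n)$ has $\Psi=0$ and $\nabla\Psi=\omega$ on $E$, and $\nabla\Psi$ is $c_n\mu$-Lipschitz.

**Concentration** (Pinelis, 1994, Theorem 3.5). Martingale differences in $\mathbb R^p$ with $\|X_k\|\le b_k$ satisfy $\Pr(\|\sum X_k\|\ge u)\le2\exp(-u^2/(2\sum b_k^2))$.

**Gradient inequality** (Łojasiewicz, 1963). If $\phi$ is real analytic near $x_0$, there are $c$ and $\theta\in(0,1)$ such that $|\phi(x)-\phi(x_0)|^\theta\le c\|\nabla\phi(x)\|$ near $x_0$.

Call $\Phi$ *tangent* to an affine subspace $M$ if $\nabla\Phi(x)$ is parallel to $M$ for every $x\in M$. The next lemma is due to Kirchheim et al. (2011). A proof is included for completeness.

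**Lemma 1.** *There is $\kappa=\kappa(n,K)\ge1$ such that, for any $K$ affine subspaces of $\mathbb R^n$ and any points $a,b$ at distance $r>0$, some $\Phi$ is tangent to all the subspaces, has $(\kappa/r)$-Lipschitz gradient, and satisfies $\Phi(b)-\Phi(a)=r$.*

*Proof.* Rescale so that $r=1$, and add $\{a\}$ and $\{b\}$ to the family. Tangency to $\mathbb R^n$ is automatic. We induct on the largest dimension $k<n$ in the family, for all $K$ at once.

If $k=0$, the values of $\langle x-a,b-a\rangle$ at the given points miss an open subinterval of $[0,1]$ of length $1/(K+1)$. Compose this coordinate with a smooth step from $0$ to $1$ across that subinterval.

Let $k>0$. Write each member of the family as the common zero set of affine functions with orthonormal gradients, and let $\mathcal Q$ collect all these functions. Let $\mathcal N$ consist of all nonempty intersections of hyperplanes $\{q=0\}$, $q\in\mathcal Q$, that have dimension below $k$. Then $|\mathcal N|\le2^{n(K+2)}$, and $\mathcal N$ contains every member of the family of dimension below $k$. Induction gives a function $\Phi$ tangent to all of $\mathcal N$.

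We now treat the $k$-dimensional members one at a time. Let $M$ be the next one, and let $\mu$ be the current Lipschitz constant of $\nabla\Phi$. Let $E$ be the union of the members of $\mathcal N$ and the subspaces already treated. We claim that
$$|\langle\nabla\Phi(y),\nabla q\rangle|\le\mu|q(y)|\qquad(y\in E,\ q\in\mathcal Q).$$
Let $y$ lie in one of the subspaces $M'$ making up $E$, and let $v$ be the component of $\nabla q$ parallel to $M'$. By tangency, the left side equals $|\langle\nabla\Phi(y),v\rangle|$, so we may assume $v\ne0$. Then $M'\cap\{q=0\}$ belongs to $\mathcal N$, is orthogonal to $v$, and contains a point $y'$ at distance $|q(y)|/\|v\|$ from $y$. Since $\langle\nabla\Phi(y'),v\rangle=0$, the claim follows.

Let $Q$ project onto the normal space of $M$. Summing squares over the functions that define $M$ gives $\|Q\nabla\Phi(y)\|\le\mu\,\mathrm{dist}(y,M)$ on $E$. Hence
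$$\|Q\nabla\Phi(x)\|\le2\mu\|x-y\|\qquad(x\in M,\ y\in E).$$
Define $\omega=Q\nabla\Phi$ on $M$ and $\omega=0$ on $E$. This is consistent on $M\cap E$. It meets Whitney's conditions with constant $2\mu$, because $\langle\omega(x),y-x\rangle=0$ when $x,y\in M$.

Replace $\Phi$ by $\Phi-\Psi$, where $\Psi$ is the extension. The new function is tangent to $M$, and its values and gradients on $E$ are unchanged. The Lipschitz constant grows by a factor of at most $1+2c_n$, and this happens at most $K$ times. □

Given affine functions $q_1,\dots,q_m$, we always apply Lemma 1 to the zero sets of the nonconstant $q_i$ together with the line through $a$ and $b$. Then
$$|\langle\nabla\Phi(y),\nabla q_i\rangle|\le\frac\kappa r|q_i(y)|\ \text{ for all }y,\qquad\nabla\Phi(y^*)=\frac{b-a}r\ \text{ for some }y^*\in[a,b]. \tag{5}$$
The first part follows by comparing $y$ with its projection onto $\{q_i=0\}$. The second follows from the mean value theorem and tangency to the line. Fix a $\kappa$ valid for $m+1$ subspaces in dimensions $p$ and $p+1$, and set $B=(1+4\kappa)^2$.

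**Lemma 2.** *Let $I$ be a window with $n$ steps.*

*(a) If $\|\xi_k\|\le b$ for all $k$, then $\|\xi\|_I\le b\sqrt{\tau(I)}$.*

*(b) If $\|\sum_J\eta_k\xi_k\|\le b\sqrt{\tau(J)}$ for all $J\subset I$, then $\|\xi\|_I\le b(1+\log_2n)$.*

*Proof.* Part (a) follows from $\|Y_k\|\le\|Y_s\|+\sqrt{\Lambda\tau(J)}$.

Part (b) is an estimate in the manner of Young (1936). Put $S_{st}=\sum_{[s,t]}\eta_k\langle Y_k-Y_s,\xi_k\rangle$, which vanishes when $t=s+1$. For $s<u<t$,
$$|S_{st}-S_{su}-S_{ut}|=\Big|\Big\langle Y_u-Y_s,\sum_{[u,t]}\eta_k\xi_k\Big\rangle\Big|\le b\sqrt{\Lambda\tau_{su}\tau_{ut}}\le\tfrac12b\sqrt\Lambda\,\tau_{st}.$$
Repeated bisection gives $|S_{st}|\le\frac12\lceil\log_2n\rceil b\sqrt\Lambda\,\tau_{st}$. The remaining term $\langle Y_s,\sum\eta_k\xi_k\rangle$ has size at most $b\|Y_s\|\sqrt{\tau_{st}}$. □

The sampling noise is a martingale difference sequence bounded by $2G$. Take a fixed window $I$ with $n$ steps, each of size at most $\bar\eta$. Apply concentration to its at most $n^2$ subwindows, and then use Lemma 2(b). With probability at least $1-\delta$,
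$$\|\xi\|_I^2\le8G^2\bar\eta\log(2n^2/\delta)(1+\log_2n)^2\le C\bar\eta\log^3(3n/\delta). \tag{6}$$

## A2. Proof of Theorem 3

We first treat affine branches. Lemma 3 says that a path which stays near one level of the loss moves slowly. Proposition 1 says that the level cannot rise.

**Lemma 3.** *Let $q_1,\dots,q_m$ be affine functions on $\mathbb R^p$ or $\mathbb R^{p+1}$. Suppose that on a window $I$,*
$$y_{k+1}=y_k-\eta_k(\nabla q_{i_k}+\xi_k),\quad|q_{i_k}(y_k)|\le h,\quad\|y_{k+1}-y_k\|^2\le h\eta_k,\quad\|\xi\|_I^2\le h.$$
*Then $\|y_k-y_l\|^2\le Bh\,\tau_{kl}$ for all $k<l$ in $I$.*

*Proof.* Let $\Lambda$ be the largest of the ratios $\|y_k-y_l\|^2/\tau_{kl}$, attained at $(s,t)$. We may assume $\Lambda>h$. Put $\tau=\tau_{st}$ and $r=\sqrt{\Lambda\tau}$, and take $\Phi$ as in (5) with $a=y_s$ and $b=y_t$.

On $[s,t]$, the vectors $Y_k=\nabla\Phi(y_k)$ satisfy $\|Y_s\|\le1+\kappa$ and $\|Y_k-Y_l\|^2\le\kappa^2\tau_{kl}/\tau$. Expanding each increment of $\Phi$ gives
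$$r=\Phi(y_t)-\Phi(y_s)\le\underbrace{\frac\kappa rh\tau}_{\text{by (5)}}+\underbrace{\frac\kappa{2r}h\tau}_{\text{remainders}}+\underbrace{(1+2\kappa)\sqrt{h\tau}}_{\text{noise}}.$$
Since $r\ge\sqrt{h\tau}$, we obtain $r\le(1+4\kappa)\sqrt{h\tau}$. □

**Proposition 1** (no climbing)**.** *There is $C_0=C_0(p,m)$ with the following property. Let $\phi_1,\dots,\phi_m$ be affine functions on $\mathbb R^p$ with gradients $a_i$, and let $h>0$. Suppose points $x_k$ and numbers $z_k$ satisfy, on a window,*
$$x_{k+1}=x_k-\eta_k(a_{i_k}+\xi_k),\qquad\|x_{k+1}-x_k\|^2\le h\eta_k,\qquad\|\xi\|^2\le h,$$
$$|z_k-\phi_{i_k}(x_k)|\le h,\qquad|z_{k+1}-z_k|\le h.$$
*Then $z_l-z_k\le C_0h$ whenever $k<l$.*

*Proof.* Write $\mathrm{osc}(J)=\max_Jz-\min_Jz$. On $J=[s,t]$, Lemma 3 with $q_i=\phi_i-z_s$ gives
$$\|x_k-x_l\|^2\le B(\mathrm{osc}(J)+h)\,\tau_{kl}\qquad(k<l\text{ in }J). \tag{7}$$

Call $J=[s,t]$ a *climb* if $z_s<z_t$ and $z_s\le z_k\le z_t$ throughout $J$. Its *height* is $H=z_t-z_s$, and its *slope* is $\sigma(J)=H/\tau(J)$. A window over which $z$ rises contains a climb with at least the same rise and slope: choose $k<l$ maximizing $z_l-z_k$.

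Let $v(J)=\tau(J)^{-1}\sum_J\eta_ka_{i_k}$ be the mean gradient. For a climb of height at least $h$, inequality (7) and Definition 2 with constant $Y_k$ give
$$\|v(J)\|\le(\sqrt{2B}+1)\sqrt{\sigma(J)}. \tag{8}$$
We will show that a very high climb produces $p+1$ linearly independent mean gradients.

**Step 1: climbs contain steeper climbs.** Let $\epsilon_0=1/(5B)$. *A climb of slope $\sigma$ and height $H\ge h/\epsilon_0$ contains a climb of slope at least $(1+\epsilon_0)\sigma$ and height at least $\epsilon_0H$.*

Let the climb be $[s,t]$, and put $w_k=z_s+\sigma\tau_{sk}$. Suppose that $|z_k-w_k|\le\epsilon_0H$ for all $k$. Lift the path to $\mathbb R^{p+1}$ by setting
$$y_k=(x_k,\,w_k/\sqrt\sigma),\qquad q_i(x,\zeta)=\phi_i(x)-\sqrt\sigma\,\zeta .$$
Then $y_{k+1}=y_k-\eta_k(\nabla q_{i_k}+(\xi_k,0))$ and $|q_{i_k}(y_k)|\le2\epsilon_0H$. Also $\sigma\eta_k=w_{k+1}-w_k\le3\epsilon_0H$, so $\|y_{k+1}-y_k\|^2\le4\epsilon_0H\eta_k$. Lemma 3 yields
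$$H\tau_{st}=H^2/\sigma\le\|y_t-y_s\|^2\le4B\epsilon_0H\tau_{st},$$
which is false.

So $|z_k-w_k|>\epsilon_0H$ for some $k$. On one of $J=[s,k]$ and $J=[k,t]$, the rise of $z$ therefore exceeds $\sigma\tau(J)+\epsilon_0H\ge(1+\epsilon_0)\sigma\tau(J)$. That window contains the required climb.

**Step 2: on part of a climb, the mean gradients lie near a hyperplane.** Let $\epsilon_1=1/(3(p+1))$ and $\gamma=\epsilon_1/(18\kappa B)$. *A climb $I$ of height $H\ge h/\gamma$ contains a climb $J$ of height at least $\gamma H$ with the following property. For each $n\in J$ there is $u\in\mathbb R^p$ such that*
$$\|u\|\le\kappa\sqrt{2B/\sigma(I)},\qquad|\langle u,v(J')\rangle-1|\le\epsilon_1\quad\text{for all windows }J'\text{ with }n\in J'\subset J. \tag{9}$$

Let $I=[s,t]$. Choose $\alpha>0$ so small that $\alpha\|x_k-x_s\|\le\gamma H$ on $I$. Apply (5) with
$$q_i(x,\zeta)=\phi_i(x)-\alpha\zeta,\qquad a=(x_s,z_s/\alpha),\qquad b=(x_s,z_t/\alpha).$$
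The gradient of $\Phi$ is $(\kappa\alpha/H)$-Lipschitz, and it equals $(0,1)$ at $(x_s,c/\alpha)$ for some $c\in[z_s,z_t]$.

Put $\psi(x)=\Phi(x,c/\alpha)/\alpha$. Then $\nabla\psi$ is $(\kappa/H)$-Lipschitz and vanishes at $x_s$. Dividing the inequality in (5) by $\alpha$ gives
$$|\langle\nabla\psi(x),a_i\rangle-\partial_\zeta\Phi(x,c/\alpha)|\le\frac\kappa H|\phi_i(x)-c|.$$
Therefore
$$|\langle\nabla\psi(x),a_i\rangle-1|\le\frac\kappa H\big(|\phi_i(x)-c|+\alpha\|x-x_s\|\big). \tag{10}$$

Choose an interval $[b_1,b_2]\subset[z_s,z_t]$ of length $\gamma H$ that contains $c$. Let $J$ end at the first index of $I$ with $z_k\ge b_2$, and start at the last earlier index with $z_k\le b_1$. This is a climb of height between $\gamma H$ and $3\gamma H$, on which $|z_k-c|\le2\gamma H$. By (10) and (7), on $J$ we have
$$|\langle\nabla\psi(x_k),a_{i_k}\rangle-1|\le4\kappa\gamma,\qquad\|x_k-x_l\|^2\le\Lambda\tau_{kl},\quad\text{where }\Lambda=4B\gamma H\ge h. \tag{11}$$

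Set $u=\nabla\psi(x_n)$. Applying (7) on $I$ gives $\|u\|\le(\kappa/H)\sqrt{2BH\tau(I)}$, which is the first part of (9).

For the second part, write $\tau=\tau(J')$ and $\chi(x)=\psi(x)-\psi(x_n)-\langle u,x-x_n\rangle$. The update rule gives
$$\sum_{J'}\eta_k\langle u-\nabla\psi(x_k),a_{i_k}\rangle=\sum_{J'}\langle\nabla\chi(x_k),x_{k+1}-x_k\rangle+\sum_{J'}\eta_k\langle\nabla\chi(x_k),\xi_k\rangle.$$
On $J'$ we have $|\chi(x_k)|\le\kappa\Lambda\tau/(2H)$ and $\|\nabla\chi(x_k)\|\le(\kappa/H)\sqrt{\Lambda\tau}$. The first sum on the right telescopes up to Taylor remainders, so its size is at most $(\kappa/H)(\Lambda+h/2)\tau$. By Definition 2, the second has size at most $2(\kappa/H)\sqrt{h\Lambda}\,\tau$. Their total is at most $14\kappa B\gamma\tau$. Together with (11), this gives $|\langle u,v(J')\rangle-1|\le18\kappa B\gamma=\epsilon_1$.

**Step 3: counting dimensions.** Fix $M\ge1/\gamma$ with $\kappa\sqrt{2B}(\sqrt{2B}+1)\le\epsilon_1\sqrt M$. Suppose some climb $I_1$ has height above $C_0h$. Construct climbs
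$$I_1\supset J_1\supset I_2\supset J_2\supset\dots\supset I_{p+1}\supset J_{p+1}$$
as follows. Obtain $J_j$ from $I_j$ by Step 2. Obtain $I_{j+1}$ from $J_j$ by applying Step 1 $\lceil\log M/\log(1+\epsilon_0)\rceil$ times.

The number of operations depends only on $p$ and $m$, and each retains at least a fraction $\min(\gamma,\epsilon_0)$ of the height. All the height requirements are therefore met if $C_0(p,m)$ is large enough.

We have $\sigma(I_{j+1})\ge M\sigma(J_j)$ and $\sigma(J_{j+1})\ge\gamma\sigma(I_{j+1})\ge\sigma(J_j)$. Thus $\sigma(I_i)\ge M\sigma(J_j)$ whenever $j<i$. Pick $n\in J_{p+1}$, and let $u_i$ be the vector that Step 2 provides for $n\in J_i$. By (8) and (9),
$$|\langle u_i,v(J_j)\rangle-1|\le\epsilon_1\quad(j\ge i),\qquad|\langle u_i,v(J_j)\rangle|\le\epsilon_1\quad(j<i).$$
So the $(p+1)\times(p+1)$ matrix $(\langle u_i,v(J_j)\rangle)$ is within $1/3$, in operator norm, of the upper triangular matrix of ones. The inverse of the latter is bidiagonal with entries $\pm1$, and has norm at most $2$. Our matrix is therefore invertible. But its entries are inner products in $\mathbb R^p$, so its rank is at most $p$. This is a contradiction. □

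**Proof of the theorem.** The loss $F$ is $G$-Lipschitz on $\mathcal H$. Indeed, by continuity, every branch in use sufficiently near a point agrees with $F$ at that point. So the Dini derivatives of $F$ along any unit-speed segment are bounded by $G$.

Write $R=R(J)$ and $e=e(J)$. Let $\phi_A$ be the first-order expansion of $F_A$ at $W^s$, and put
$$x_k=W^k,\qquad z_k=F(W^k),\qquad\xi_k'=\xi_k+\nabla F_{A_k}(W^k)-\nabla F_{A_k}(W^s).$$
Then $|z_k-\phi_{A_k}(x_k)|\le\beta R^2/2$. Also $|z_{k+1}-z_k|\le G^2\eta_k\le h$ and $\|x_{k+1}-x_k\|^2\le h\eta_k$. Lemma 2(a) gives $\|\xi'\|_J^2\le2h+2\beta^2R^2T_0$.

Set $C_1=4C_0+2$ and $T_0=1/(2BC_1\beta)$. Since $\beta T_0\le1$, Proposition 1 applies with noise $\xi'$ and $h'=2h+2\beta R^2$. Every $z_k$ thus lies in $[z_t-C_0h',\,z_s+C_0h']$, and so
$$\mathrm{osc}(J)+h'\le X:=z_s-z_t+(2C_0+1)h'=e+C_1\beta R^2.$$
By (7), $\|W^k-W^l\|^2\le BX\tau_{kl}$. In particular, $C_1\beta R^2\le C_1\beta BT_0X=X/2$. Hence $X\le2e$, and all three parts of (4) follow. □

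## A3. Proof of Theorem 2

**Lemma 4.** *In Theorem 3, suppose also that $\tau(J)\ge T_0/4$. Let $\lambda_A=\tau(J)^{-1}\sum_J\eta_k\mathbf 1[A_k=A]$. Then, for every $n\in J$,*
$$R(J)^2+\|\nabla F_\lambda(W^n)\|^2+|F_\lambda(W^n)-F(W^n)|\le Ce(J).$$
*In particular, $\mathrm{gap}(W^n)\le Ce(J)$.*

*Proof.* Drop $J$ from the notation. By (4), $R^2\le2Be\tau$ and
$$\Big\|\frac1\tau\sum_J\eta_k\nabla F_{A_k}(W^k)\Big\|=\frac1\tau\Big\|W^s-W^t-\sum_J\eta_k\xi_k\Big\|\le(\sqrt{2B}+1)\sqrt{e/\tau}. \tag{12}$$
This estimate does not use the lower bound on $\tau$. Moving each evaluation point to $W^n$ costs at most $\beta R$, which proves the gradient bound.

For the value, we have
$$\big|F_{A_k}(W^n)-F(W^k)-\langle g_k-\xi_k,W^n-W^k\rangle\big|\le\beta R^2/2$$
and $|F(W^k)-F(W^n)|\le2e$. It remains to average the inner products. The identity
$$2\sum_J\eta_k\langle g_k,W^k-W^n\rangle=\|W^s-W^n\|^2-\|W^t-W^n\|^2+\sum_J\eta_k^2\|g_k\|^2$$
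shows that its left side has size at most $R^2+h\tau\le Ce\tau$. Definition 2 with $Y_k=W^k-W^n$ bounds the noise sum by $2\sqrt{2Beh}\,\tau\le Ce\tau$. Dividing by $\tau$ completes the proof. □

**Proof of the theorem.** Work on the event (6) for $I=[1,N+1]$, and suppose the weights stay in $\mathcal H$. Theorem 3 then applies, with $h=C\eta L$, to every window with $\tau\le T_0$. For full batches $\xi=0$, and $h=G^2\eta$ suffices.

Let $2\eta\le T\le T_0$. Any block of at least $1/\eta$ rounds can be cut into windows with $T/4\le\tau\le T$: use $\lfloor T/(2\eta)\rfloor$ steps per window, and let the last window absorb the remainder. There are at most $4\eta N/T$ windows in all. The loss differences telescope, so
$$\sum_Je(J)\le C\Big(1+\frac{\eta^2NL}T\Big). \tag{13}$$
Let $J(n)$ be the window containing round $n$. Each window has at most $T/\eta$ rounds, and hence
$$\frac1N\sum_ne(J(n))\le C\Big(\frac T{\eta N}+\eta L\Big). \tag{14}$$

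*Moving guarantee.* Convexity of the Taylor loss gives
$$\ell^n-\mathfrak T^n(V^n)\le\langle g_n,P(W^n-V)\rangle-\langle g_n,U^n\rangle.$$
As in Zinkevich (2003), telescoping $\|P(W^n-V)\|^2$ bounds the sum of the first terms by $\|V-W^1\|^2/(2\eta)+\eta NG^2/2$.

Cut the given blocks into windows with $T=T_0$. On a window $J=[s,t]$, the vector $U^n$ has a constant value $U_J$, and the second terms sum to $\langle U_J,W^t-W^s\rangle/\eta$. By (4), Cauchy–Schwarz and (13), their total is at most
$$\frac1\eta\Big(\sum_J\tau(J)\|U_J\|^2\Big)^{1/2}\Big(2B\sum_Je(J)\Big)^{1/2}\le\Big(CN\rho\sum_n\|U^n\|^2\Big)^{1/2}.$$
Dividing by $N$ gives (2).

*Pointwise guarantee.* Combine Lemma 4 with (14), taking $T=T_0$.

*Stationarity guarantee.* Take $T=r/\varepsilon$, and suppose $N\ge C_*L/(r\varepsilon^3)$ with $C_*\ge4$. Then $\eta=\sqrt{T/(NL)}$ lies in $[1/N,T/2]$. The right side of (14) equals $2C\sqrt{TL/N}\le2Cr\varepsilon/\sqrt{C_*}$. By Markov's inequality, at least half of the rounds have $e(J(n))\le4Cr\varepsilon/\sqrt{C_*}$. If $C_*$ is large enough, then on these rounds (4) gives $R(J(n))\le r$, and the convex combination in (12) has norm at most $\varepsilon$. □

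## A4. Proof of Theorem 4

The last step follows the usual Łojasiewicz argument (Absil et al., 2005). Treating the mixture weights as extra variables is a device also used by Li et al. (2015).

*Proof.* By a countable union, it suffices to consider the event that the weights stay in a fixed ball $\mathcal H$. Constants may now depend on the network, the schedule and the trajectory.

Cut all sufficiently late rounds into deterministic windows $J_j=[n_j,n_{j+1}]$ with $T_0/2\le\tau(J_j)\le T_0$. Fix $a'\in(2/3,a)$, and put $b=a'/(1-a')>2$. The bounds on the step sizes give $n_{j+1}\le Cn_j$ and $j\le Cn_j^{1-a'}$. Therefore $n_j^{-a}\log^3n_j\le Cj^{-b}$.

Apply (6) with $\delta=n_j^{-2}$, followed by the Borel–Cantelli lemma. Almost surely, Theorem 3 applies on all late windows with $h_j=Cj^{-b}$.

Write $z_j=F(W^{n_j})$ and $e_j=z_j-z_{j+1}+C_1h_j>0$. The sequence $z_j+C_1\sum_{i\ge j}h_i$ is bounded and eventually decreasing. So $z_j$ has a limit $z_\infty$, and
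$$u_j:=\sum_{i\ge j}e_i\le|z_j-z_\infty|+Cj^{1-b}. \tag{15}$$

For a nonempty set $S$ of configurations, consider the analytic function $\Gamma_S(W,\lambda)=\sum_{A\in S}\lambda_AF_A(W)$ on the affine space $\sum_{A\in S}\lambda_A=1$. Apply the gradient inequality near each point of its level set $\{\Gamma_S=z_\infty\}$. By compactness, there are $C$ and $\theta<1$ such that
$$|\Gamma_S-z_\infty|^\theta\le C\|\nabla\Gamma_S\|$$
whenever $W\in\mathcal H$, $\lambda$ is a probability vector and $|\Gamma_S-z_\infty|$ is small enough. There are finitely many $S$, and $\theta$ may be increased. So we can use a single $\theta\in[1/2,1)$ with $\theta(b-1)>1$.

Let $S$ be the set of configurations used in $J_j$, and let $\lambda^j$ be as in Lemma 4. At $(W^{n_j},\lambda^j)$, that lemma gives $|\Gamma_S-z_j|\le Ce_j$ and $\|\nabla_W\Gamma_S\|\le C\sqrt{e_j}$. Each $A\in S$ satisfies $|F_A(W^{n_j})-z_j|\le2GR(J_j)$. Hence the gradient in $\lambda$, taken along the affine space, is also at most $C\sqrt{e_j}$.

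It follows that $|z_j-z_\infty|^\theta\le C\sqrt{e_j}$ for large $j$. By (15),
$$u_j^\theta\le C(\sqrt{e_j}+\omega_j),\qquad\omega_j=j^{-\theta(b-1)}.$$
Either $\sqrt{e_j}\le\omega_j$, or
$$\sqrt{e_j}\le\frac{2Ce_j}{u_j^\theta}\le\frac{2C}{1-\theta}\big(u_j^{1-\theta}-u_{j+1}^{1-\theta}\big).$$
Both bounds are summable. Thus $\sum_jR(J_j)<\infty$, and the weights converge.

Let $\lambda$ be a limit point of the $\lambda^j$. Every configuration in its support is used infinitely often. Lemma 4 gives $F_\lambda(W^\infty)=F(W^\infty)$ and $\nabla F_\lambda(W^\infty)=0$. The convex function $\mathfrak T_{\lambda,W^\infty}$ has this value and this gradient at $W^\infty$, which is therefore a global minimizer of it. □

## A5. Proofs of the Observations in Section 2

**Proof of Observation 1.** Use the network $\max(0,wx)$, the batch $x=\pm1$ and the loss $\ell(f)=2f$. Then $F(w)=|w|$, and every $F_\lambda$ has the form $\mu w$. Either $\mu^2\ge1/4$ or $|F_\lambda(w)-F(w)|\ge|w|/2$. Hence $\mathrm{gap}(w)\ge\min(1/4,|w|/2)$.

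Choose $w^1\in[1,2]\cap(\eta/2+\eta\mathbb Z)$. Then $|w^n|\ge\eta/2$ on all rounds, and $|w^n|\ge1/2$ on at least $1/(2\eta)$ rounds. The average gap is at least $\max\{\eta/4,\,1/(8\eta N)\}\ge1/\sqrt{32N}$. □

**Proof of Observation 2.** Take $c\le\min(1/G,T_0/2)$, and work on the event (6). Suppose $t\le N+1$ is the first index with $F(W^t)>F(W^1)+1$. Then $W^1,\dots,W^t\in\mathcal H$. Cut $[1,t]$ into at most $1+4\eta N/T_0$ windows with $\tau\le T_0$. Theorem 3 gives
$$F(W^t)-F(W^1)\le C\eta L(1+\eta N)\le C(c+c^2).$$
This is a contradiction when $c$ is small. □

## A6. Comparison with stratified gradients

Chzhen & Schechtman (2026) use a stratification whose strata are ranked $0,\dots,R$ by dimension, with $R\ge1$. Their Assumption 2(iv), which they establish for semialgebraic losses and conservative fields, reads
$$\|P_yv-\nabla_{\mathcal X}F(y)\|\le L_2\,\|x-y\|/d(y).$$
Here $y$ lies in a stratum $\mathcal X$, the map $P_y$ projects onto its tangent space, and $v$ is a generalized gradient at $x$. The quantity $d(y)$ is the distance from $y$ to the strata of lower rank, capped at $1$.

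Assume this inequality for the backpropagated gradients on $\mathcal H$. Let $\varepsilon\le\min(1/2,T_0)$, and let $W$ be an $(\varepsilon^{R+1},\varepsilon)$-stationary iterate supplied by Theorem 2. Choose the least $j$ such that a stratum of rank $j$ has a point $y$ within $\varepsilon^{j+1}$ of $W$. Then $d(y)\ge\varepsilon^j/2$, and the gradients that certify stationarity are taken within $2\varepsilon^{j+1}$ of $y$. Averaging the inequality over them gives
$$\|\nabla_{\mathcal X}F(y)\|\le(1+4L_2)\varepsilon.$$

Full-batch descent therefore comes within $\varepsilon$ of a point with stratified gradient $O(\varepsilon)$ in $O(\varepsilon^{-(R+4)})$ rounds, where their Corollary 2.4 requires $O(\varepsilon^{-(3R+8)})$. Under sampling, our bound grows only by the factor $L$.
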